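# Ten states and two sigmoids approximate any compact set of periods in dominant Lur'e oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix inequalities from dominant system theory certify that almost all trajectories of a Lur'e system converge to some periodic orbit. This paper shows how little the certificate says about these orbits, even for a fixed plant. We fix an odd sigmoid that is steepest at the origin, such as tanh, and tune only a linear pre-compensator and the gain inside the sigmoid. For any controllable two-input plant whose controllability indices are both at least five, the periods of a certified design can approximate any nonempty compact subset of $(0,\infty)$ in Hausdorff distance. This holds simultaneously for the stable limit cycles and for all periodic orbits. For any controllable single-input plant with at least six states, certified designs can have arbitrarily many stable limit cycles. The first result applies to the ten-agent line network of Kawano and Forni.

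## 1 Introduction

An engineered oscillator is expected to deliver one rhythm, whatever its initial state. Dominant system theory [5,6,12] approaches this goal through linear matrix inequalities (LMIs) that make the asymptotic dynamics planar. Kawano and Forni [10] turned it into a design method for multiple-input plants, with the feedback

$$v=K_{\rm pre}x+\varphi(Kx),$$

where $\varphi$ is a sigmoid. They conclude that almost all trajectories converge to *some* periodic orbit, and they leave open what determines its frequency.

A certified closed loop has one equilibrium, a fixed monotone nonlinearity, and finitely many parameters. One may therefore hope to sharpen the conclusion to uniqueness, to a bound on the number of limit cycles in terms of the order, or at least to a bound on how far apart coexisting periods can be.

None of these holds. Fix any odd sigmoid that is steepest at the origin and any controllable plant, and let both gains be free. We prove the following.

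- With two inputs and controllability indices at least five, hence already with ten states, the periods of a certified design can approximate any nonempty compact subset of $(0,\infty)$. Every prescribed value is close to the period of a stable limit cycle, and no periodic orbit has a period far from the prescribed set (Theorem 4.1).
- With two inputs and indices at least two, hence with four states, the same holds for any compact interval (Corollary 4.3).
- With one input and at least six states, the number of stable limit cycles is unbounded over certified designs (Theorem 4.4).

Approximation cannot be replaced by exact assignment (Proposition 4.5).

That 2-dominance does not imply uniqueness was observed in [12, Remark 5.1]. Arbitrarily many limit cycles were obtained for planar feedback systems in [11] and for sigmoidal regularizations of switched systems in [9]. In both, the nonlinearity changes with the number of cycles. Approximation theorems for recurrent networks [7] fix the sigmoid but let the order grow. Here the order and the sigmoid are both fixed, and the certificate holds throughout.

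The closest mechanism is that of Bobieński and Żołądek [2]. They couple a planar Hamiltonian system to a linear focus and obtain a polynomial vector field with infinitely many limit cycles near a separatrix loop. We use a similar coupling, under the Lur'e and dominance constraints, and control the periods of all periodic orbits. The other ingredients are the Poincaré–Pontryagin energy balance, the series for periodic relay responses [1,15], and Smith's projection argument [14]. Using Kronecker's theorem to store many signs in one parameter is an idea from approximation theory [3,16].

Section 2 states the problem and Section 3 develops the energy balance. Sections 4 and 5 treat state and output feedback. Section 6 gives the network example, and Section 7 discusses what remains open. The longer proofs are deferred to the appendix.

*Notation:* We write ${\rm He}(A)=A+A^\top$. The identity matrix is $\mathbb I$, the $i$th unit vector is $\mathbf e_i$, and the all-ones vector is $\mathbf 1$. The Laplace transform of $f$ is $\hat f$, and $d_H$ is the Hausdorff distance. The symbol $\oint$ denotes integration in time over one period. Periodic orbits are nonconstant, and their periods are minimal. A limit cycle is *stable* if its nontrivial Floquet multipliers lie in the open unit disc.

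## 2 Problem Formulation

Consider the plant $\dot x=Ax+Bv$, with $x\in\mathbb R^n$ and $v\in\mathbb R^m$, and the closed loop

$$\dot x=(A+BK_{\rm pre})x+B\varphi(Kx).\tag{1}$$

The following assumption holds throughout.

**Assumption 2.1.** The function $\varphi:\mathbb R\to\mathbb R$, applied componentwise, is odd, bounded, and of class $C^1$, with $0\le\varphi'\le\varphi'(0)=1$. We write $\sigma=\varphi(+\infty)>0$.

Let $J(\theta)=A+BK_{\rm pre}+B\,{\rm diag}(\theta)K$.

**Definition 2.2.** The design $(K_{\rm pre},K)$ is *certified* if there are $\gamma>0$ and a symmetric $X$ such that

- (C1) $J(0)$ is Hurwitz and has exactly two eigenvalues with real part above $-\gamma$;
- (C2) ${\rm He}(X(J(\theta)+\gamma\mathbb I))\prec0$ for all $\theta\in[0,1]^m$;
- (C3) ${\rm He}(XJ(\mathbf 1))\prec0$;
- (C4) $\det J(\theta)\ne0$ for all $\theta\in[0,1]^m$.

Condition (C2) makes $X$ invertible. A certified design satisfies all hypotheses of [10, Corollary 4.3], with $\bar X=X^{-1}$, $\bar K=K\bar X$, rate $0$ at the vertex $\mathbf 1$, and rate $\gamma$ at the other vertices. It is also strictly 2-dominant with the constant rate $\gamma$, in the sense of [6].

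Let $\mathcal P$ be the set of periods of all periodic orbits of (1). Let $\mathcal P_s\subset\mathcal P$ be the set of periods of its stable limit cycles.

**Problem 2.3.** For fixed $A$, $B$, and $\varphi$, determine which sets can be approximated by $\mathcal P$ and $\mathcal P_s$ over certified designs, and whether the number of stable limit cycles is bounded.

## 3 Energy Balance for Dominant Oscillators

All our closed loops consist of a conservative oscillator weakly coupled to a stable filter:

$$\begin{aligned}\ddot q+h(q)&=\mu\big(\Psi(q,y)-a\dot q\big),\\ \dot y&=Fy+G\varphi(Mq+Ey)+\mu\tilde G\varphi(q),\end{aligned}\tag{2}$$

where

$$h(q)=\omega^2q+g\varphi(q),\qquad \Psi(q,y)=Dy+\kappa\varphi(Mq+Ey).$$

Here $q\in\mathbb R$, $y\in\mathbb R^d$, $\omega,g,a>0$, and $\mu>0$ is small. Set

$$\omega_0=\sqrt{\omega^2+g},\qquad T_0=2\pi/\omega_0,\qquad T_\infty=2\pi/\omega.$$

System (2) has the form (1), with the two channels $q$ and $Mq+Ey$. If $M=1$ and $E=0$, the channels merge. Restricting a certificate to $\theta_1=\theta_2$ then certifies the resulting single-input system.

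**Assumption 3.1.** There is $Q\succ0$ with ${\rm He}(Q(F+\theta GE+\omega_0\mathbb I))\prec0$ for all $\theta\in[0,1]$.

For $\mu=0$ and $r>0$, let $q_r$ be the solution with $q_r(0)=0$ and $\dot q_r(0)=r$, and let $T(r)$ be its period. It is positive on $(0,T(r)/2)$ and satisfies $q_r(t+T(r)/2)=-q_r(t)$. Appendix A shows that

$$T_0\le T(r)\le T_\infty,\qquad T(0+)=T_0,\qquad T(+\infty)=T_\infty.\tag{3}$$

By Assumption 3.1, the filter driven by $q_r$ is a contraction, so it has a unique $T(r)$-periodic response $y_r$. The supplied and dissipated energies are measured by the $C^1$ functions

$$W(r)=\oint\Psi(q_r,y_r)\dot q_r,\qquad R(r)=\oint\dot q_r^2>0.$$

The linearized transfer function from $q$ to $\Psi$ at $\mu=0$ is

$$\Lambda(s)=\kappa M+M(D+\kappa E)(s\mathbb I-F-GE)^{-1}G.$$

**Proposition 3.2.** *Under Assumption 3.1, let $a$ be a regular value of $W/R$ with $0<a<{\rm Im}\,\Lambda(\mathrm i\omega_0)/\omega_0$.*

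*(i) For small $\mu>0$, system (2) is certified with $\gamma=\omega_0$.*

*(ii) Suppose that $W-aR$ is positive at $r^-$ and negative at $r^+>r^-$. Then there is $r_*\in(r^-,r^+)$ such that (2) has, for small $\mu>0$, a stable limit cycle tending to the orbit of $(q_{r_*},\dot q_{r_*},y_{r_*})$ as $\mu\to0$. Its period tends to $T(r_*)$.*

*(iii) Given periodic orbits of (2) for $\mu_j\downarrow0$, a subsequence of their periods tends to $T_0$, to $T_\infty$, or to $T(r)$ for some $r$ with $W(r)=aR(r)$.*

*Proof.* See Appendix A. ∎

Since $W/R$ is a $C^1$ function of one variable, Sard's theorem provides arbitrarily small positive regular values $a$.

The next lemma places (2) inside a given plant. Write $\mathcal C_k(A,B)=[B\ \ AB\ \cdots\ A^{k-1}B]$. For a controllable pair, ${\rm rank}\,\mathcal C_k=mk$ means that all $m$ controllability indices are at least $k$.

**Lemma 3.3.** *Let $(A,B)$ be controllable with ${\rm rank}\,\mathcal C_k(A,B)=mk$. Let $\dot x_\circ=A_\circ x_\circ+B_\circ\varphi(K_\circ x_\circ)$ be a certified system with $m$ inputs, $mk$ states, and $\mathcal C_k(A_\circ,B_\circ)$ invertible. Then $(A,B)$ has a certified design whose periodic orbits correspond bijectively to those of this system, preserving periods and stability.*

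*Proof.* See Appendix B. ∎

## 4 State Feedback Constructions

### 4.1 Prescribed Periods with Two Inputs

**Theorem 4.1.** *Under Assumption 2.1, let $m=2$, let $(A,B)$ be controllable, and let ${\rm rank}\,\mathcal C_5(A,B)=10$. For every nonempty compact $S\subset(0,\infty)$ and every $\varepsilon>0$, there is a certified design with*

$$d_H(\mathcal P,S)\le\varepsilon,\qquad d_H(\mathcal P_s,S)\le\varepsilon.\tag{4}$$

*Proof.* See Appendix D. ∎

The two sigmoids have different roles. The first makes the period depend on the amplitude. The second, with $M$ large, acts as a relay: it excites the filter at each zero crossing of $q$ and samples the response at the next crossing. Dominance forces this response to decay quickly, but leaves its sign free. That sign decides whether the oscillator gains or loses energy.

To make this precise, call a real function an *exponential polynomial of order $d$* if it solves a homogeneous linear differential equation of order $d$ with constant real coefficients.

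**Proposition 4.2.** *Let $m=2$ and $k\ge2$, and let $(A,B)$ be controllable with ${\rm rank}\,\mathcal C_k(A,B)=2k$. Let $p$ be an exponential polynomial of order $2k-2$, bounded on $[0,\infty)$, with $p(0)=0<p'(0)$. Fix $\varepsilon>0$, $0<T_0<T_\infty$, and finitely many intervals $[T_i^-,T_i^+]\subset(T_0,T_\infty)$ with $p(T_i^-)<0<p(T_i^+)$.*

*Then there is a certified design such that $\mathcal P_s$ meets each of these intervals and every point of $\mathcal P$ is within $\varepsilon$ of*

$$Z=\{T_0,T_\infty\}\cup\{t\in[T_0,T_\infty]:p(t)=0\}.$$

*Proof.* See Appendix C. ∎

Theorem 4.1 uses a function of order eight,

$$p(t)=\big(\sin(\Omega t+\phi)-e^{-\Omega t/\pi}\sin\phi\big)^2+\eta\sin\nu t.\tag{5}$$

The square vanishes on a fine grid of rationally independent points. The frequency $\nu$ selects the grid points at which $p$ becomes negative. For an interval, no selection is needed.

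**Corollary 4.3.** *Under Assumption 2.1, let $m=2$, let $(A,B)$ be controllable, and let ${\rm rank}\,[B\ \ AB]=4$. For every compact interval $S\subset(0,\infty)$ and every $\varepsilon>0$, some certified design satisfies (4).*

*Proof.* See Appendix D. ∎

This covers every fully actuated linear mechanical system with two degrees of freedom. Such a plant has certified designs with arbitrarily many stable rhythms and arbitrarily large ratios between their frequencies.

### 4.2 Unbounded Multiplicity with One Input

**Theorem 4.4.** *Under Assumption 2.1, let $m=1$ and $n\ge6$, and let $(A,B)$ be controllable. For every $N$, there is a certified design with at least $N$ stable limit cycles.*

*Proof.* See Appendix E. ∎

One sigmoid now plays both roles, and the cycles come from resonances between the filter and high harmonics of the oscillation. Conditions (C1)–(C4) are open and stable limit cycles persist. The conclusion therefore holds on a nonempty open set of gains.

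### 4.3 Exact Assignment

The tolerance in Theorem 4.1 cannot be removed, whatever the plant.

**Proposition 4.5.** *Fix $A$, $B$, and $\varphi$, and let $N>2mn$. For Lebesgue-almost every $(T_1,\dots,T_N)\in(0,\infty)^N$, no design satisfies $\{T_1,\dots,T_N\}\subset\mathcal P_s$.*

*Proof.* See Appendix F. ∎

## 5 Output Feedback

Suppose that only $Cx$ is measured. The controller of [10] is then

$$v=K_{\rm pre}\xi+\varphi(K\xi),\qquad \dot\xi=A\xi+Bv+LC(\xi-x).\tag{6}$$

Its separation principle requires $A+LC+\gamma\mathbb I$ to be Hurwitz. This is achievable for every $\gamma$ if $(A,C)$ is observable.

**Corollary 5.1.** *If $(A,C)$ is observable, then Theorems 4.1 and 4.4 and Corollary 4.3 hold for the controller (6), with any $L$ such that $A+LC+\gamma\mathbb I$ is Hurwitz.*

*Proof.* The error $\xi-x$ obeys the linear equation with Hurwitz matrix $A+LC$. It thus vanishes on every periodic orbit, and the periodic orbits are those of (1). Their monodromy matrices are block triangular, with the additional multipliers inside the unit disc. ∎

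## 6 Multi-Agent Rhythm Synchronization

The line network of [10, Section 6.1] has ten first-order agents. Its matrix $A$ is tridiagonal with unit off-diagonal entries. The reported diagonal is

$$-(1.62,\ 1.52,\ 2.54,\ 3.24,\ 2.15,\ 3.62,\ 3.07,\ 1.72,\ 2.95,\ 2.42).$$

Moreover, $B=C^\top=[\mathbf e_4\ \ \mathbf e_9]$ and $\varphi=\tanh$.

We verify the rank hypothesis exactly. Modulo 3, the integer matrix $\bar A=100A$ has unit off-diagonal entries and diagonal $(0,1,1,0,1,1,2,2,2,1)$. Multiplication gives

$$\bar A^3\mathbf e_4\equiv(1,2,1,2,1,2,1,0,0,0)^\top,\qquad \bar A^4\mathbf e_4\equiv(2,1,2,2,2,1,1,1,0,0)^\top,$$

$$(\bar A^4+\bar A^3-\mathbb I)\mathbf e_4\equiv2\mathbf e_7+\mathbf e_8,\qquad \bar A^2\mathbf e_9\equiv\mathbf e_7+\mathbf e_8.$$

The column space of $\mathcal C_5(\bar A,B)$ modulo 3 therefore contains $\mathbf e_7$ and $\mathbf e_8$, as well as $\mathbf e_4$ and $\mathbf e_9$. By tridiagonality, $\bar A\mathbf e_9,\bar A^3\mathbf e_9,\bar A^4\mathbf e_9$ successively add $\mathbf e_{10},\mathbf e_6,\mathbf e_5$. Likewise $\bar A\mathbf e_4,\bar A^2\mathbf e_4,\bar A^3\mathbf e_4$ add $\mathbf e_3,\mathbf e_2,\mathbf e_1$.

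Hence $\mathcal C_5(A,B)$ is invertible, and $(A,C)$ is observable by symmetry. With a suitable pre-compensator, certified output feedback through agents 4 and 9 gives this network coexisting stable rhythms whose periods approximate any prescribed nonempty compact subset of $(0,\infty)$.

## 7 Open Challenges

We do not claim that the orders ten, four, and six are minimal. For one tanh input, order two is insufficient. In that case a certified design makes $u=Kx$ solve

$$\ddot u+(a_1-b_1\tanh'u)\dot u+a_0u-b_0\tanh u=0,$$

with $b_1>a_1>0$ and $a_0>\max\{b_0,0\}$. Liénard's theorem [13, Section 3.8] then gives a unique limit cycle. Orders three to five remain open. So does the prescription of periods with one input, since the periods obtained in Theorem 4.4 cluster near one value.

The constructions use $K_{\rm pre}$ freely. They say nothing about the particular gains computed in [10] with $K_{\rm pre}=0$. We also give no estimates for the gains, and the cycles attract only at a rate of order $\mu$. It would be useful to bound the number of rhythms in terms of gains and LMI margins.

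## 8 Conclusion

For the plants and sigmoids considered here, the dominance certificate does not bound the number of stable rhythms. With two inputs and ten states, it also leaves the set of periods arbitrary up to any positive tolerance. A design method that guarantees one rhythm, or a given frequency, must add conditions to the certificate.

## Appendix A. Proof of Proposition 3.2

**Preliminaries.** Write $z=(q,\dot q)=|z|(\sin\vartheta,\cos\vartheta)$. Along (2),

$$\dot\vartheta=\cos^2\vartheta+\frac{h(q)}q\sin^2\vartheta-\mu\frac{q(\Psi-a\dot q)}{|z|^2}.\tag{A.1}$$

Since $\omega^2\le h(q)/q\le\omega_0^2$, comparison at $\mu=0$ gives the bounds in (3).

The functions $h_r(\zeta)=h(r\zeta)/r$ have Lipschitz constant $\omega_0^2$. They converge locally uniformly to $h_0(\zeta)=\omega_0^2\zeta$ as $r\to0$, and to $h_\infty(\zeta)=\omega^2\zeta$ as $r\to\infty$. As $q_r/r$ solves $\ddot\zeta+h_r(\zeta)=0$, Gronwall's inequality gives the limits in (3).

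We also use a consequence of the Schur complement. If $(A_1,A_2,A_3)$ ranges over a compact set on which ${\rm He}(X_1A_1)\prec0$ and ${\rm He}(X_3A_3)\prec0$, then for small $\rho>0$, on the whole set,

$${\rm He}\left(\begin{bmatrix}X_1&0\\0&\rho X_3\end{bmatrix}\begin{bmatrix}A_1&0\\A_2&A_3\end{bmatrix}\right)\prec0.\tag{A.2}$$

**Item (i).** Let $J_\mu(\theta)$ be the matrix $J(\theta)$ of (2) in the coordinates $(z,y)$. Then

$$J_0(\theta)=\begin{bmatrix}0&1&0\\-\omega^2-g\theta_1&0&0\\ \theta_2MG&0&F+\theta_2GE\end{bmatrix}.$$

This matrix is invertible on $[0,1]^2$, so (C4) holds for small $\mu$. The eigenvalues of $J_\mu(0)$ are those of $F$ and the roots of $s^2+\mu as+\omega^2$. This gives (C1).

The simple eigenvalue $\mathrm i\omega_0$ of $J_0(\mathbf 1)$ continues to an eigenvalue $\alpha_\mu+\mathrm i\beta_\mu$ of $J_\mu(\mathbf 1)$. It solves $s^2+\omega_0^2=\mu(\Lambda(s)-as)+O(\mu^2)$. Hence, for small $\mu>0$,

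$$\alpha_\mu=\frac\mu2\left(\frac{{\rm Im}\,\Lambda(\mathrm i\omega_0)}{\omega_0}-a\right)+O(\mu^2)>0.$$

A Sylvester equation block-diagonalizes $J_0(\mathbf 1)$. By continuity of the spectral projections, this extends to a continuous family of invertible matrices $U_\mu$ with

$$U_\mu J_\mu(\mathbf 1)U_\mu^{-1}={\rm diag}\left(\begin{bmatrix}\alpha_\mu&\beta_\mu\\-\beta_\mu&\alpha_\mu\end{bmatrix},F_\mu\right),\qquad U_0=\begin{bmatrix}{\rm diag}(\omega_0,1)&0\\ *&\mathbb I\end{bmatrix},$$

where $F_0=F+GE$. Set $X_\mu=U_\mu^\top{\rm diag}(-\mathbb I_2,\rho Q)U_\mu$. Condition (C3) holds because $\alpha_\mu>0$ and ${\rm He}(QF_\mu)\prec0$.

The matrix $U_0J_0(\theta)U_0^{-1}$ is block lower triangular. The symmetric part of its first diagonal block has norm $g(1-\theta_1)/(2\omega_0)<\omega_0$. Its second diagonal block is $F+\theta_2GE$. By (A.2), we can fix $\rho$ so that (C2) holds at $\mu=0$ with $\gamma=\omega_0$. It persists for small $\mu$ by compactness.

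**Item (ii).** Let $r_*$ be the first zero of $W-aR$ after $r^-$. Since $a$ is a regular value, $(W-aR)'(r_*)<0$.

On the section $\{q=0,\dot q>0\}$, use the coordinates $(\mathcal E,y)$, where $\mathcal E=\dot q^2/2+\int_0^qh$. Near the orbit labelled $r_*$, the return map is

$$(\mathcal E,y)\mapsto\big(\mathcal E+\mu\Delta(\mathcal E,y,\mu),\,Y(\mathcal E,y,\mu)\big).$$

Here $\Delta$ is the integral of $(\Psi-a\dot q)\dot q$ up to the return time. The flow, the return time, and the integrand are $C^1$, so $\Delta$ and $Y$ are $C^1$.

At $\mu=0$, the derivative $Y_y$ is a strict contraction in the $Q$-norm. Thus $y=Y$ has a local $C^1$ solution $y=\bar y(\mathcal E,\mu)$, and

$$\Delta(r^2/2,\bar y(r^2/2,0),0)=W(r)-aR(r).$$

The implicit function theorem gives a fixed point for small $\mu$, with the stated limits.

All multipliers but one are close to the eigenvalues of $Y_y$. The remaining multiplier $\lambda$ is simple, real, and close to 1. It satisfies

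$$\lambda-1=\mu\big[\Delta_{\mathcal E}+\Delta_y(\lambda\mathbb I-Y_y)^{-1}Y_{\mathcal E}\big].$$

The bracket tends to $(W-aR)'(r_*)/r_*<0$. The cycle is therefore stable for small $\mu>0$.

**Item (iii).** The form $X_0$ is positive definite on $\{z=0\}$. Hence there is $c_0$, independent of small $\mu$, such that every $x=(z,y)$ satisfies

$$x^\top X_\mu x<0\ \Longrightarrow\ z\ne0\ \text{ and }\ |y|\le c_0|z|.\tag{A.3}$$

Let $x(t)$ be a nonconstant periodic solution, and let $\tilde x(t)$ be zero or a different time shift of $x$. Their difference solves a linear equation with matrix $J_\mu(\theta(t))$, where $\theta(t)\in[0,1]^2$. By (C2), the periodic function $V=(x-\tilde x)^\top X_\mu(x-\tilde x)$ satisfies $\dot V+2\gamma V<0$. Evaluating at a maximum shows that $V<0$ everywhere.

By (A.3), the orbit projects injectively onto a simple closed curve in the $z$-plane that avoids the origin. Also $|\Psi-a\dot q|\le c_1|z|$ on the orbit, with $c_1$ independent of the orbit and of $\mu$. For small $\mu$, (A.1) gives $\dot\vartheta\ge\frac12\min\{1,\omega^2\}$. A simple closed curve has winding number $0$ or $\pm1$, so $\vartheta$ increases by exactly $2\pi$ in one period. In particular, the periods are uniformly bounded.

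Start the $j$th orbit at $z=(0,r_j)$, and pass to a subsequence with $r_j\to r\in[0,\infty]$. By Gronwall's inequality, its coordinate $q/r_j$ converges in $C^1$ on bounded intervals to the solution of

$$\ddot\zeta+h_r(\zeta)=0,\qquad \zeta(0)=0,\quad\dot\zeta(0)=1.$$

The times needed for one turn converge as well. Their limit is $T_0$, $T_\infty$, or $T(r)$.

If $0<r<\infty$, the initial filter states are bounded by (A.3). Along a further subsequence, the filter trajectories converge to a $T(r)$-periodic response, which must be $y_r$. The identity $\oint(\Psi-a\dot q)\dot q=0$ passes to the limit and gives $W(r)=aR(r)$. ∎

## Appendix B. Proof of Lemma 3.3

By the controller canonical form [4], there are linear functions $\eta_1,\dots,\eta_m$ of the state such that the derivatives $\eta_i^{(j)}$, $0\le j<n_i$, are coordinates and

$$\big(\eta_i^{(n_i)}\big)_{i=1}^m=\Gamma_0x+\Gamma_1v,$$

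with $\Gamma_1$ invertible. The $n_i$ are the controllability indices, so $n_i\ge k$.

Let $(\gamma,X_\circ)$ certify the smaller system, and define

$$\zeta=\Gamma_1^{-1}\Big(\big(\tfrac d{dt}+2\gamma\big)^{n_i-k}\eta_i\Big)_{i=1}^m.$$

Then $\zeta,\dots,\zeta^{(k-1)}$ and the $\eta_i^{(j)}$ with $j<n_i-k$ are coordinates, and $\zeta^{(k)}=\Gamma_2x+v$ for some $\Gamma_2$. The remaining coordinates form a linear system driven by $\zeta$, whose matrix $A_z$ has all eigenvalues at $-2\gamma$.

The same construction puts $(A_\circ,B_\circ)$ in this form, with no remaining coordinates. Choose $K_{\rm pre}$ to match the two equations for $\zeta^{(k)}$. In suitable coordinates,

$$A+BK_{\rm pre}=\begin{bmatrix}A_\circ&0\\ *&A_z\end{bmatrix},\qquad B=\begin{bmatrix}B_\circ\\0\end{bmatrix}.$$

Take $K=[K_\circ\ \ 0]$. Conditions (C1) and (C4) are inherited. Choose $Q_z\succ0$ with ${\rm He}(Q_z(A_z+\gamma\mathbb I))\prec0$. By (A.2), ${\rm diag}(X_\circ,\rho Q_z)$ satisfies (C2) and (C3) for small $\rho$.

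Each periodic or constant solution of the first block has a unique response in the second block that is bounded on $\mathbb R$. This response inherits every period of its input, which gives the bijection. The additional Floquet multipliers lie inside the unit disc. ∎

## Appendix C. Proof of Proposition 4.2

Choose $\omega$ and $g$ to match $T_0$ and $T_\infty$. In (2), take $d=2k-2$, $D=0$, and $\kappa=M$. The remaining parameters are fixed in the order $\delta,c,M,a,\mu$.

**The filter.** For $\delta,c>0$, let

$$\ell(t)=c\,e^{-2\delta t}p(2t).$$

Let $(F,G)$ be the controllable companion pair of the order-$d$ equation for $\ell$ obtained from that for $p$. Choose $E$, which is proportional to $c$, so that $Ee^{Ft}G=\dot\ell(t)$. For large $\delta$, the matrix $F+\omega_0\mathbb I$ is Hurwitz. Assumption 3.1 then holds for small $c$.

Since $\ell(0)=0$, we have $H(s):=E(s\mathbb I-F)^{-1}G=s\hat\ell(s)$ and $\Lambda=M^2/(1-H)$. Thus

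$$\frac{{\rm Im}\,\Lambda(\mathrm i\omega_0)}{\omega_0}=\frac{M^2\,{\rm Re}\,\hat\ell(\mathrm i\omega_0)}{|1-H(\mathrm i\omega_0)|^2}.$$

This is positive for large $\delta$, because

$$\hat\ell(\mathrm i\omega_0)=\tfrac c2\,\hat p(\delta+\mathrm i\omega_0/2)=\tfrac c2\big(p'(0)\delta^{-2}+O(\delta^{-3})\big).$$

**The relay limit.** We claim that, as $M\to\infty$, uniformly on compact subsets of $(0,\infty)$,

$$W(r)\to W_\infty(r):=8\sigma^2c\sum_{j\ge1}(-1)^je^{-j\delta T(r)}p(jT(r)).\tag{C.1}$$

Put $w=Ey_r$ and $u=Mq_r+w$. Since $\oint\varphi(u)\dot u=0$,

$$W=\oint\varphi(u)(\dot u-\dot w)=-\oint\varphi(u)\dot w.$$

The formula $y_r(t)=\int_0^\infty e^{Ft'}G\varphi(u(t-t'))\,dt'$ bounds $y_r$ and $\dot y_r$ independently of $M$ and $r$.

Let $M\to\infty$ along a sequence on which the amplitude parameter tends to some $r>0$. Then $\varphi(u(t))\to\sigma\,{\rm sgn}\,q_r(t)$ whenever $q_r(t)\ne0$. By dominated convergence,

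$$w(t)\to w_\infty(t)=\sigma\int_0^\infty\dot\ell(t')\,{\rm sgn}\,q_r(t-t')\,dt'.$$

The filter equation then gives $\dot w\to\dot w_\infty$ boundedly almost everywhere.

Let $\tau=T(r)/2$. Since $w_\infty(t+\tau)=-w_\infty(t)$,

$$W\to-\sigma\oint{\rm sgn}(q_r)\,\dot w_\infty=4\sigma w_\infty(0).$$

Finally,

$$w_\infty(0)=-\sigma\sum_{j\ge0}(-1)^j\big[\ell((j+1)\tau)-\ell(j\tau)\big]=2\sigma\sum_{j\ge1}(-1)^j\ell(j\tau).$$

This proves (C.1) along every such sequence. As $W_\infty$ is continuous, the convergence is uniform on compact sets.

**Signs.** By (3) and continuity, there are $r_i^-<r_i^+$ with $T(r_i^\pm)=T_i^\pm$ and $T(r)\in(T_i^-,T_i^+)$ between them. Indeed, take the first $r$ at which $T=T_i^+$, and the last earlier one at which $T=T_i^-$.

Again by (3), the set

$$\mathcal R=\{r:{\rm dist}(T(r),Z)\ge\varepsilon\}\cup\{r_i^\pm\}_i$$

is compact in $(0,\infty)$, and $p(T(r))$ does not vanish on it. Since $p$ is bounded and $T\ge T_0$, the term $j=1$ in (C.1) dominates on $\mathcal R$ for large $\delta$.

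Fix $\delta$ meeting all the requirements above, then $c$, and then $M$ so large that $W$ has the sign of $-p(T(r))$ on $\mathcal R$. Choose $a$ as in Proposition 3.2, so small that $W-aR$ has the same sign there.

For small $\mu$, Proposition 3.2(i) gives the certificate, and (ii) gives a stable cycle with period in each $(T_i^-,T_i^+)$. Suppose that periods farther than $\varepsilon$ from $Z$ existed for arbitrarily small $\mu$. Since $T_0,T_\infty\in Z$, item (iii) would give a zero of $W-aR$ in $\mathcal R$, a contradiction.

**Embedding.** Neither $W$ nor $\Lambda$ depends on $\tilde G$. Before fixing $\mu$, set

$$\tilde G=F^k(F^2+\omega^2\mathbb I)^{-1}G.$$

The linear part of (2) is block diagonal. Its input columns are $(-g\mathbf e_2,\mu\tilde G)$ and $(\mu M\mathbf e_2,G)$. Multiply the second column by $\mu$ and use $y/\mu$ as the filter coordinate. This preserves the rank of $\mathcal C_k$, and the columns become $(-g\mathbf e_2,\tilde G)$ and $(\mu^2M\mathbf e_2,G)$.

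It suffices to show that $\mathcal C_k$ is invertible for this rescaled pair at $\mu=0$. A vector in its kernel is a pair of polynomials $P_1,P_2$ of degree less than $k$, one for each column. The oscillator block forces $P_1=(s^2+\omega^2)P_3$ with $\deg P_3\le k-3$, where $P_3=0$ if $k=2$. The filter block then gives

$$\big(F^kP_3(F)+P_2(F)\big)G=0.$$

The polynomial $s^kP_3+P_2$ has degree less than $d$, so it vanishes by controllability of $(F,G)$. Hence $P_1=P_2=0$. Lemma 3.3 therefore applies for small $\mu>0$. ∎

## Appendix D. Proofs of Theorem 4.1 and Corollary 4.3

Set

$$\varepsilon'=\tfrac12\min\{\varepsilon,\min S\},\qquad T_0=\min S-\varepsilon',\qquad T_\infty=\max S+\varepsilon'.$$

Let $O\subset(T_0,T_\infty)$ be the open $\varepsilon'$-neighborhood of $S$. It suffices to find $p$ and finitely many intervals as in Proposition 4.2 such that

- (a) every zero of $p$ in $[T_0,T_\infty]$ lies in the closure of $O$;
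- (b) for each $t\in S$, one of the intervals lies in $[t-\varepsilon',t+\varepsilon']$.

Indeed, Proposition 4.2 with tolerance $\varepsilon'$ then places $\mathcal P$ within $2\varepsilon'\le\varepsilon$ of $S$, and $S$ within $\varepsilon'$ of $\mathcal P_s\subset\mathcal P$. This gives (4).

For Corollary 4.3, condition (a) is automatic. Take $k=2$ and $p(t)=\sin\nu t$, with $\nu$ large enough for (b).

For Theorem 4.1, take $k=5$. Fix $\Omega>2\pi/\varepsilon'$ and an integer $N$ with $N\pi/\Omega>T_\infty$. Let

$$f_\phi(t)=\sin(\Omega t+\phi)-e^{-\Omega t/\pi}\sin\phi.$$

The zeros of $f_0$ are simple. For small $\phi$, the zeros of $f_\phi$ in $[0,(N+\frac12)\pi/\Omega]$ are therefore $0$ and $N$ analytic functions $t_j(\phi)$, with $t_j(0)=j\pi/\Omega$. Consecutive zeros are less than $\varepsilon'/2$ apart. Implicit differentiation gives

$$t_j'(0)=\frac{(-1/e)^j-1}{\Omega}.$$

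Since $e$ is transcendental, no nontrivial integer combination of these derivatives vanishes. Each nontrivial integer combination of the $t_j(\phi)$ is thus a nonconstant analytic function, with countably many zeros. We may therefore fix a small $\phi$ for which $t_1,\dots,t_N$ are linearly independent over $\mathbb Q$.

By Kronecker's theorem [8, Theorem 444], the points $(\nu t_1,\dots,\nu t_N)$ with $\nu>0$ are dense modulo $2\pi$. Choose $\nu>0$ such that

$$\sin\nu t_j<0\ \text{ if }t_j\in O,\qquad \sin\nu t_j>0\ \text{ if }t_j\notin O.$$

Choose disjoint closed intervals $I_j$ centered at $t_j$, of radius less than $\varepsilon'/2$, on which $\sin\nu t$ keeps its sign. Require also that $I_j\subset O$ when $t_j\in O$.

On $[T_0,T_\infty]$ minus the interiors of these intervals, $f_\phi^2$ has a positive minimum. Take $\eta>0$ below this minimum, and let $p=f_\phi^2+\eta\sin\nu t$ as in (5). Then $p>0$ on $[T_0,T_\infty]$ outside the interiors of the $I_j$ with $t_j\in O$. This gives (a).

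If $t_j\in O$, then $p$ is negative at $t_j$ and positive at the right endpoint of $I_j$. Every point of $S$ is within $\varepsilon'/2$ of such a $t_j$. The right halves of these intervals give (b).

Finally, $p$ is bounded on $[0,\infty)$, with $p(0)=0$ and $p'(0)=\eta\nu>0$. It is a combination of exponentials with the eight exponents

$$0,\qquad \pm2\mathrm i\Omega,\qquad -\Omega/\pi\pm\mathrm i\Omega,\qquad -2\Omega/\pi,\qquad \pm\mathrm i\nu.$$

It therefore has order $8=2k-2$. ∎

## Appendix E. Proof of Theorem 4.4

In (2), take $\omega=M=1$, $\kappa=0$, $E=0$, $\tilde G=0$, and $d=4$. This is a single-input system with six states.

The function $\Phi(\nu)=\int_{\mathbb R}\varphi'(u)\cos(\nu u)\,du$ is continuous, with $\Phi(0)=2\sigma$. Fix $g$ so large that $\Phi$ is nonzero at

$$\nu_i=\frac{i\pi}{2g\sigma},\qquad i=1,\dots,2N.$$

Fix $\delta>\omega_0$. For a large even integer $\Omega$, define $\ell(t)=0$ for $t<0$ and

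$$\ell(t)=e^{-\delta t}\big(\Omega^{-1}\sin\Omega t-t\cos\Omega t\big)\quad(t\ge0),\qquad \hat\ell(s)=\frac{2\Omega^2}{((s+\delta)^2+\Omega^2)^2}.$$

Let $(F,G,D)$ be the controllable companion realization of

$$\Lambda(s)=-s(s^2+1)\hat\ell(s).$$

Assumption 3.1 holds because $\delta>\omega_0$. Moreover, ${\rm Im}\,\Lambda(\mathrm i\omega_0)=g\omega_0\,{\rm Re}\,\hat\ell(\mathrm i\omega_0)>0$ for large $\Omega$.

**The supplied energy.** Put $\psi=\frac d{dt}\varphi(q_r)$ and $w=\ell*\psi$. Then $Dy_r=-(\ddot w+w)$ and $\dddot q_r+\dot q_r=-g\psi$. Two integrations by parts give $W=g\oint w\psi$.

Let $\tau=T(r)/2$. On $[-\tau/2,\tau/2]$, the function $q_r$ increases from $-b$ to $b$, where $b$ is its amplitude. Denote its inverse by $t(u)$. Since $\psi(t+\tau)=-\psi(t)$, a change of variables gives

$$W(r)=2g\sum_{j\ge0}(-1)^j\int_{-b}^b\!\int_{-b}^b\ell\big(j\tau+t(u)-t(u')\big)\varphi'(u)\varphi'(u')\,du\,du'.\tag{E.1}$$

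**Large amplitudes.** As $r\to\infty$, conservation of energy gives $b\to\infty$ and $r\,t(u)\to u$ for each fixed $u$. By Appendix A, $\tau\to\pi$ and $q_r/r\to\sin t$. Multiplying $\ddot q_r+q_r=-g\varphi(q_r)$ by $\sin t$ and integrating over $[0,\tau]$ yields

$$r\sin\tau=g\int_0^\tau\varphi(q_r)\sin t\,dt\to2g\sigma.$$

Hence $r(\pi-\tau)\to2g\sigma$.

Fix $\nu>0$, set $r=\Omega/\nu$, and let $\Omega\to\infty$ through even integers. For fixed $j\ge0$, $u$, and $u'$,

$$\ell\big(j\tau+t(u)-t(u')\big)\to-j\pi e^{-j\delta\pi}\cos\big(\nu(u-u')-2jg\sigma\nu\big).$$

Dominated convergence applies to (E.1). Indeed, $\varphi'$ is integrable, $|\ell(t)|\le2te^{-\delta t}$ for $t\ge0$, and the argument of $\ell$ lies in $[(j-1)\tau,(j+1)\tau]$. Since $\varphi'$ is even, we obtain

$$W(\Omega/\nu)\to2\pi g\,\Phi(\nu)^2\sum_{j\ge1}(-1)^{j+1}j\varrho^j\cos(2jg\sigma\nu),\qquad\varrho=e^{-\delta\pi}.$$

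At $\nu=\nu_i$, the sum equals $\varrho/(1+\varrho)^2$ for even $i$, and $-\varrho/(1-\varrho)^2$ for odd $i$.

**The cycles.** Fix $\Omega$ so large that $W$ has these signs at the $2N$ points $\Omega/\nu_i$. Choose $a$ as in Proposition 3.2, so small that $W-aR$ has them too. Each of the $N$ disjoint intervals

$$[\Omega/\nu_{2i},\ \Omega/\nu_{2i-1}],\qquad i=1,\dots,N,$$

then satisfies Proposition 3.2(ii). For small $\mu>0$, the system is certified and has $N$ distinct stable limit cycles.

At $\mu=0$, its linear part consists of two controllable blocks with disjoint spectra. It is therefore controllable for small $\mu$. Lemma 3.3 with $k=6$ completes the proof. ∎

## Appendix F. Proof of Proposition 4.5

Consider all tuples $(K_{\rm pre},K,x_1,T_1,\dots,x_N,T_N)$ in which $x_i$ lies on a stable limit cycle of period $T_i$. Apply the implicit function theorem to the $N$ return maps. It shows that, among the tuples near a given one, $(T_1,\dots,T_N)$ is a $C^1$ function of the gains.

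Countably many such neighborhoods cover the set of tuples. The attainable period vectors thus lie in countably many $C^1$ images of open subsets of $\mathbb R^{2mn}$. These images have measure zero in $\mathbb R^N$ when $N>2mn$. ∎
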